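# Minimum Error Linear Features for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the $k$ linear features that give the smallest Bayes error for two Gaussian classes is a classical problem. Its known solutions require equal means, equal covariances, or a single feature. We treat the general case. We show that optimal features lie on the curve of Anderson–Bahadur directions, and that a nearly optimal choice of points on this curve is described by a number of parameters that does not depend on $k$, on the dimension $d$, or on the size of the error. This gives a deterministic algorithm whose features have Bayes error at most $1+\varepsilon$ times the minimum. It uses $(dK/\varepsilon)^{O(\log^2(1/\varepsilon))}$ real operations, where $K$ bounds the covariance ratio and the Mahalanobis distance of the classes. The guarantee is relative, so it remains informative when the minimum error is exponentially small in $d$. In that regime, for a bounded covariance ratio, every inverse polynomial accuracy is reached in time polynomial in $d$ and $K$.

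**Key words.** linear feature extraction, heteroscedastic discriminant analysis, Bayes error, relative approximation, Anderson–Bahadur directions, saddle points, sign patterns

## 1. Finding Optimal Linear Features

Finding the linear features that best separate two Gaussian classes is one of the oldest problems in pattern recognition. The class distributions on $\mathbb R^d$ are given, only $k$ linear measurements may be kept, and the measurements are to minimize the error of the best classifier that uses them. Guseman, Peters and Walker [10] studied the problem in this form in 1975, and obtained a computational procedure for $k=1$.

Three cases are understood. If the covariances are equal, Fisher's single feature loses nothing. If the means are equal, generalized eigenvectors of the two covariances are optimal [7, 12]. If $k=1$, the search reduces to the one-parameter family of directions
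$$\big((1-s)\Sigma_1+s\Sigma_2\big)^{-1}(\mu_2-\mu_1)$$
that appears in the work of Anderson and Bahadur [1] and Peterson and Mattson [15].

In the general case, the usual recommendation is to replace the error by a divergence, and then to apply an eigenvector heuristic or a local search [8, 14, 16]. The replacement has itself been difficult to optimize. Bajović, Sinopoli and Xavier [2] maximize the Kullback–Leibler and Chernoff divergences globally for $k=1$, and proceed greedily for $k>1$. Lartigue and Mukherjee [13] note that no formula is available for the general Bhattacharyya problem. Chen and Kortje [5] give Kullback–Leibler projections that are optimal under additional conditions. We know of no published method with a guarantee for the error itself, apart from an exhaustive search that is exponential in $k(d-k)$.

We approximate the minimum error within a factor $1+\varepsilon$, for every $k$. A relative guarantee is the appropriate one, because the error typically decreases exponentially with the number of informative features.

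### 1.1 Outline of the Paper

In Section 2, we collect the formulas for projected Gaussian classes. In Section 3, we treat the direct problem of describing an optimal subspace, which Theorem 3.2 resolves. In Section 4, we define subspaces of low order and show that a short list approximates all of them. In Section 5, we estimate the error near a saddle point. In Section 6, we prove that some subspace of low order is nearly optimal. In Section 7, we assemble these results into our main result, Theorem 7.1. Sections 8 and 9 summarize the findings and their limits.

### 1.2 Preliminary Remarks

We count arithmetic operations, comparisons, exponentials and logarithms of real or complex numbers. Symmetric eigendecompositions and real roots of univariate polynomials are charged polynomial cost.

Several of our tools have precedents. Exponential tilting of the likelihood ratio is standard in detection theory [18]. Describing a distribution by a few statistics in order to enumerate a small cover follows Daskalakis and Papadimitriou [6]. Subspaces spanned by resolvent vectors also arise from the optimality conditions of $\mathcal H_2$ model reduction [9].

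## 2. First Principles of Projected Gaussian Classes

### 2.1 Notation and Assumptions

After an affine change of variables, the classes are $N(0,I)$ and $N(\mu,I+\Delta)$, where $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_d)$. Their priors are $\pi_1,\pi_2$. We take $1\le k<d$ and $0<\varepsilon\le\min(\pi_1,\pi_2)$. Let $\kappa\ge1$ be the least number such that the spectrum of $I+\Delta$ lies in $[1/\kappa,\kappa]$, and put
$$K=1+\kappa+|\mu|,\qquad N=dK/\varepsilon .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. In proofs we assume that $\varepsilon$ is below a small absolute constant.

Let $\mathcal G$ be the compact set of subspaces of dimension at most $k$. For $V\in\mathcal G$ with orthonormal basis $U$, put
$$D=U^T\Delta U,\qquad m=U^T\mu .$$
The features $U^Tx$ have class densities $p=N(0,I)$ and $q=N(m,I+D)$. Their Bayes error is $E(V)=\int\min(\pi_1p,\pi_2q)$, and $E^*=\min_{\mathcal G}E$. We write
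$$\theta=\log\frac{\pi_1}{\pi_2},\qquad \lambda=\theta+\log\frac pq,\qquad r(V)=\mathbb E_q\min(1,e^\lambda)=\frac{E(V)}{\pi_2},\qquad r^*=\frac{E^*}{\pi_2}.$$

### 2.2 The Cumulant Function

Let $S_z=(I+zD)^{-1}$ and $u_z=S_zm$, and let $D_i$ be the eigenvalues of $D$. For $0\le\operatorname{Re}z\le1$, a Gaussian integral gives $Z_V(z):=\mathbb E_qe^{z\lambda}=e^{\psi_V(z)}$, where
$$\psi_V(z)=\theta z-\tfrac12z(1-z)H_V(z),\qquad H_V(z)=m^TS_zm+\sum_i\int_0^{D_i}\frac{x\,dx}{(1+zx)(1+x)} .$$
These functions extend analytically to all nonreal $z$. We omit the subscript $V$ when it is clear. The values $H(0)/2$ and $H(1)/2$ are the two Kullback–Leibler divergences, and $H(1/2)/8$ is the Bhattacharyya distance. For $t\in[0,1]$ we have $r(V)\le Z_V(t)$.

For an arbitrary basis $W$ of $V$, put $(A,D,m)=(W^TW,\,W^T\Delta W,\,W^T\mu)$. Then
$$H(z)=m^T(A+zD)^{-1}m+\frac{\log\det(A+zD)-(1-z)\log\det A-z\log\det(A+D)}{z(1-z)},$$
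with limits at $z=0,1$. Differentiating at $A=I$ gives
$$-dH(z)=\operatorname{tr}(\Gamma_z\,dA)+\operatorname{tr}(\Theta_z\,dD)-2u_z^T\,dm, \tag{2.1}$$
where
$$\Gamma_z=u_zu_z^T+D^2S_zS_1,\qquad \Theta_z=z\,u_zu_z^T-DS_zS_1 .$$

For $t\in[0,1]$, the tilted density $\nu_t=e^{t\lambda}q/Z(t)$ is Gaussian, with mean $(1-t)u_t$ and covariance $(I+D)S_t$. Under $\nu_t$, the gradient $\nabla\lambda$ has mean $-u_t$ and covariance $D^2S_tS_1$. By analytic continuation,
$$Z(z)\Gamma_z=\mathbb E_q\big[e^{z\lambda}\nabla\lambda\nabla\lambda^T\big]\qquad(0<\operatorname{Re}z<1). \tag{2.2}$$
Also $m=u_t+tDu_t$, $|u_t|\le K^2$ and $S_tS_1\succeq K^{-2}I$. It follows that
$$mm^T+D^2\preceq K^C\,\Gamma_t,\qquad\|\Gamma_t\|\le K^C\qquad(0\le t\le1). \tag{2.3}$$

### 2.3 Stability of the Error

Lemma 2.1 shows that polynomial precision suffices, however small the error is.

**Lemma 2.1.** *Take two pairs of Gaussian laws in the same dimension, at most $d$. Suppose that their means have norm at most $2K$ and their covariance eigenvalues lie in $[1/(2K),2K]$. If corresponding parameters differ by at most $N^{-C}$ in norm, with $C$ large enough, then the two Bayes errors agree within a factor $1+\varepsilon$. The two values of $H(t)$ agree within $\varepsilon$ for every $t\in[0,1]$.*

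*Proof.* Integration over the unit cube shows that both errors are at least $\exp(-N^{C_1})$. Outside a ball of radius $N^{C_2}$, each of the four laws has mass at most $\varepsilon/8$ times this number. Inside the ball, the log-densities are $N^{C_3}$-Lipschitz in the parameters, so corresponding log-densities differ by at most $\varepsilon/4$. This proves the first claim. The second follows from (2.1), which after whitening bounds the derivative of $H(t)$ by a fixed power of $N$. ∎

An instance is *generic* if the $\Delta_i$ are distinct and nonzero and every $\mu_i$ is nonzero. By Lemma 2.1, a perturbation of size $N^{-C}$ makes the instance generic while changing every $E(V)$ by a factor of at most $1+\varepsilon$.

## 3. The Direct Problem

We call $w\ne0$ an *Anderson–Bahadur direction* if $(I+s\Delta)w$ is a multiple of $\mu$ for some real $s$.

### 3.1 Stationary Subspaces

Lemma 3.1 gives the consequences of first and second order optimality.

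**Lemma 3.1.** *Let $\Xi$ be a real $C^1$ function of $(A,D,m)$. Suppose that an orthonormal basis $U$ of $V$, with $k'\ge1$ columns, locally minimizes $\Xi$ among $d\times k'$ matrices. Write the differential there as*
$$d\Xi=\operatorname{tr}(\Gamma\,dA)+\operatorname{tr}(\Theta\,dD)-2b^Tdm,$$
*with $\Gamma,\Theta$ symmetric. Then*
$$U\Gamma+\Delta U\Theta=\mu b^T. \tag{3.1}$$
*If $\Gamma\succ0$, then $V$ has a basis $W=(w_1,\dots,w_{k'})$ with $WW^T=U\Gamma U^T$ and*
$$(I+s_j\Delta)w_j=c_j\mu \tag{3.2}$$
*for real numbers $c_j$ and $s_1\le\dots\le s_{k'}$. Moreover, $(I+s_1\Delta)(I+s_{k'}\Delta)$ has at most $k'+2$ negative eigenvalues.*

*Proof.* The gradient of $\Xi$ with respect to the basis is $2(U\Gamma+\Delta U\Theta-\mu b^T)$, which gives (3.1). Choose $X=(x_1,\dots,x_{k'})$ with $X^T\Gamma X=I$ and $\Theta x_j=s_j\Gamma x_j$, and set $W=U\Gamma X$. Multiplying (3.1) by $x_j$ gives (3.2). The identity $XX^T=\Gamma^{-1}$ gives $WW^T=U\Gamma U^T$.

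Let $Y=(V+\Delta V+\mathbb R\mu)^\perp$. By (3.2), $V\subseteq\Delta V+\mathbb R\mu$, so $\dim Y^\perp\le k'+1$. For $y\in Y$, replace $U$ by $U+\tau yx_j^T$. This changes $(A,D,m)$ by exactly
$$\tau^2\big(|y|^2x_jx_j^T,\ (y^T\Delta y)x_jx_j^T,\ 0\big).$$
Local minimality therefore gives $y^T(I+s_j\Delta)y\ge0$. Thus $I+s_j\Delta_Y\succeq0$, where $\Delta_Y$ is the compression of $\Delta$ to $Y$.

For $y\in Y$ we already have $\Delta y\perp V$. Hence $Y'=\{y\in Y:\Delta y\in Y\}$ has codimension at most one in $Y$, and at most $k'+2$ in $\mathbb R^d$. For $y\in Y'$,
$$y^T(I+s_1\Delta)(I+s_{k'}\Delta)y=y^T(I+s_1\Delta_Y)(I+s_{k'}\Delta_Y)y\ge0,$$
because the last two factors commute and are positive semidefinite. ∎

### 3.2 The Form of an Optimal Subspace

Theorem 3.2 extends the classical description of one optimal feature to any number of features.

**Theorem 3.2.** *The minimum $E^*$ is attained by a subspace spanned by at most $k$ Anderson–Bahadur directions.*

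*Proof.* Take an optimal $V$ of least dimension, and suppose that $V\ne\{0\}$. A constant rule is then not optimal, so the quadratic polynomial $\lambda$ takes both signs.

Hold the region $\mathcal A=\{\lambda>0\}$ fixed, and let $\Xi=\pi_1-\int_{\mathcal A}\phi$, where $\phi=\pi_1p-\pi_2q$ varies with $(A,D,m)$. This is the error of a fixed rule applied to varying features. It is smooth, and $U$ minimizes it. The heat equation and the divergence theorem give
$$\Gamma=-\frac12\int_{\mathcal A}\nabla^2\phi=\frac12\int_{\partial\mathcal A}\frac{\nabla\phi\nabla\phi^T}{|\nabla\phi|}\succeq0 .$$
The singular set of the quadric $\partial\mathcal A$ has codimension at least two and contributes nothing.

If $y^T\Gamma y=0$ for some $y\ne0$, then $y$ is tangent to $\partial\mathcal A$ almost everywhere. The distributional derivative of $1_{\mathcal A}$ along $y$ then vanishes. The optimal rule therefore uses one feature fewer, a contradiction. So $\Gamma\succ0$, and Lemma 3.1 applies. ∎

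Theorem 3.2 leaves $k$ real parameters, so a grid search over them is still exponential in $k$. We now reduce their number.

## 4. Subspaces of Low Order

Throughout this section, the instance is generic.

### 4.1 The Order of a Subspace

Definition 4.1 singles out the minimizers of criteria that depend on only a few values of $H$. In it, $C_0$ is an absolute constant, taken large enough for Sections 6 and 7.

**Definition 4.1.** A subspace $V\in\mathcal G$ has *order $L$* if $V=\{0\}$, or if its basis $U$ locally minimizes a real $C^1$ criterion $\Xi$ with the following properties.

1. At $U$, $d\Xi=-\sum_l\rho_l\,dH(z_l)$. There are at most $L$ distinct nodes $z_l$, they satisfy $0\le\operatorname{Re}z_l\le1$, and the family $(z_l,\rho_l)$ is closed under conjugation.
2. The matrix $\Gamma=\sum_l\rho_l\Gamma_{z_l}$ satisfies $0\prec mm^T+D^2\preceq\Gamma\preceq N^{C_0}I$.

### 4.2 An Equation with Few Coefficients

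Define
$$\chi(s)=\prod_i(1+s\Delta_i),\qquad\gamma_i(s)=\mu_i\prod_{j\ne i}(1+s\Delta_j).$$
We call the $d$ numbers $-1/\Delta_i$ the *poles*. For each real $s$, the solutions $(w,c)$ of $(I+s\Delta)w=c\mu$ form the line through $(\gamma(s),\chi(s))$, and $\gamma(s)\ne0$. At the pole $-1/\Delta_i$, the vector $\gamma$ is a nonzero multiple of the $i$th coordinate vector. Consequently, the curve $\gamma$ spans $\mathbb R^d$. The numbers $s_j$ in Lemma 3.1 are distinct, because the $w_j$ are independent.

Lemma 4.2 shows that all the $s_j$ solve one equation with only $O(L)$ unknown coefficients.

**Lemma 4.2.** *Let $V\ne\{0\}$ have order $L$, and let $d>L+1$. There are real polynomials $f,g$ of degrees at most $L+1$ and $L$ such that*
$$P(s)=f(s)\,\mu^T\gamma(s)-g(s)\chi(s) \tag{4.1}$$
*is not identically zero and vanishes at $s_1,\dots,s_{k'}$. Its degree is at most $d+L$.*

*Proof.* Take a vector $w\perp V$, to be specified below, and put $\omega=U^T\Delta w$ and $\omega_0=\mu^Tw$. Equation (3.1) gives $\Theta\omega=\omega_0b$. By (2.1), this reads
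$$DS_1\sum_l\rho_lS_{z_l}\,\omega=\sum_l\rho_l\big(z_lu_{z_l}^T\omega-\omega_0\big)S_{z_l}m .$$
Multiplying by $(I+D)\prod_l(I+z_lD)$ yields
$$\varphi_1(D)\,\omega=\varphi_2(D)\,m \tag{4.2}$$
for real polynomials $\varphi_1,\varphi_2$ of degree at most $L$. Here
$$\varphi_1(x)=x\sum_l\rho_l\prod_{l'\ne l}(1+z_{l'}x)$$
does not depend on $w$. It is nonzero, because the functions $1/(1+z_lx)$ are linearly independent and the $\rho_l$ are not all zero.

For a polynomial $\varphi$ of degree at most $L$, put $\tilde\varphi(s)=s^L\varphi(-1/s)$. Checking monomials shows that
$$s^L\varphi(D)=\tilde\varphi(s)I+(I+sD)M_\varphi(s),$$
where $M_\varphi$ is a matrix polynomial of degree at most $L-1$ in $s$.

Suppose that $(I+sD)y=cm$. Multiply (4.2) on the left by $s^{L+1}y^T$, and subtract $c\,\omega_0\tilde\varphi_1(s)$ from both sides. The result is
$$\tilde\varphi_1(s)\,w^T\big((I+s\Delta)Uy-c\mu\big)=f(s)\,m^Ty-g(s)\,c, \tag{4.3}$$
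where
$$f=s\tilde\varphi_2,\qquad g=\omega_0\tilde\varphi_1+s\,m^T\big(M_{\varphi_1}\omega-M_{\varphi_2}m\big).$$

Since $V\ne\mathbb R^d$, we can choose $s_0$ with $\gamma(s_0)\notin V$, with $\tilde\varphi_1(s_0)\ne0$, and with $I+s_0D$ and $I+s_0\Delta$ invertible. Take
$$w=(I+s_0\Delta)US_{s_0}m-\mu .$$
This vector is nonzero and orthogonal to $V$. At $(s,y,c)=(s_0,S_{s_0}m,1)$, the left side of (4.3) is nonzero. Hence $(f,g)\ne(0,0)$.

At $(s,y,c)=(s_j,U^Tw_j,c_j)$, the left side of (4.3) vanishes by (3.2). Hence $P(s_j)=0$. If $f=0$, then $P=-g\chi\ne0$. Otherwise $f$ is nonzero at some pole, since $d>L+1$, and $P$ is nonzero there. ∎

### 4.3 A List of Candidates

Proposition 4.3 shows that the signs of $P$ on a fixed mesh determine the subspace up to a few corrections.

**Proposition 4.3.** *In $N^{O(L)}$ operations one can compute a list in $\mathcal G$ with the following property. For every $V$ of order $L$, some $V'$ on the list satisfies*
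$$E(V')\le(1+\varepsilon)E(V),\qquad H_{V'}(t)\ge H_V(t)-\varepsilon\quad(0\le t\le1).$$

*Proof.* **The mesh.** Let $\zeta=N^{-C}$ with $C$ large, and let $\hat\gamma=\gamma/|\gamma|$. The mesh consists of the poles and all real $s$ at which some coordinate of $\hat\gamma(s)$ is an integer multiple of $\zeta/\sqrt d$. Each equation $\gamma_i^2=v^2|\gamma|^2$ has degree less than $2d$. It is nontrivial, because $\hat\gamma_i^2$ takes both values $0$ and $1$. So the mesh has $N^{O(1)}$ points.

The *cell* of a mesh point $x$ is $[x,x^+)$, where $x^+$ is the next mesh point. We extend the first cell to $-\infty$ and the last to $+\infty$. For $s$ in the cell of $x$, we have $|\hat\gamma(s)-\hat\gamma(x)|\le\zeta$.

**The list.** The values of (4.1) on the mesh are linear forms in $2L+3$ coefficients. The sign patterns of $M$ linear forms in $\ell$ variables, zeros included, can be enumerated in $(2M)^{O(\ell)}$ operations [3, Chapter 13].

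For a given pattern, call $x$ *flagged* if $P(x)=0$ or $P(x)P(x^+)<0$. The cell of a flagged point contains a root of $P$. For each pattern and each interval of mesh points, possibly empty, take the flagged points in the interval. Add or delete at most $6L+12$ mesh points in all possible ways. Whenever the resulting set has at most $k$ points, list the span of $\gamma$ on that set. This takes $N^{O(L)}$ operations, and the list includes $\{0\}$.

**Counting roots.** Let $V\neq\{0\}$ have order $L$. Let $\mathcal T$ consist of the mesh points whose cells contain some $s_j$. We claim that $\mathcal T$ is one of the listed sets. This is immediate if $d\le L+1$. Otherwise take $P$ from Lemma 4.2.

The poles delimit $d-1$ gaps, which we take closed on the left and open on the right. We have
$$\mu^T\gamma(-1/\Delta_i)=\mu_i^2\,\chi'(-1/\Delta_i)/\Delta_i .$$
Thus $\mu^T\gamma$ alternates in sign at consecutive poles, except across a gap containing $0$. If $f\ne0$, its roots meet the closures of at most $2L+2$ gaps. If $f=0$, every pole is flagged. In either case, all but at most $2L+3$ gaps contain a flagged point.

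There are therefore at least $d-2L-4$ flagged points. Since $P$ has at most $d+L$ roots, at most $3L+4$ points of $\mathcal T$ are unflagged.

Let $\mathcal J=[\min\mathcal T,\max\mathcal T]$. By the last assertion of Lemma 3.1, at most $k'+2$ poles lie in $(s_1,s_{k'})$. Hence at most $k'+4$ gaps meet $\mathcal J$, and at least $d-k'-2L-8$ flagged points lie outside $\mathcal J$. Each flagged point outside $\mathcal T$ supplies a root different from the $k'$ roots $s_j$. So the number of flagged points in $\mathcal J\setminus\mathcal T$ is at most
$$(d+L)-k'-(d-k'-2L-8)=3L+8 .$$
The two counts total $6L+12$, which proves the claim.

**Rounding.** Let $V'$ be the span of $\gamma$ on $\mathcal T$. Each $w_j$ equals $\pm|w_j|\hat\gamma(s_j)$. Moving each $s_j$ to its mesh point gives a matrix $W'$ with columns in $V'$ and
$$\|W'-W\|\le\zeta\sqrt{\operatorname{tr}\Gamma}\le\zeta\sqrt{dN^{C_0}}=:\xi^2 .$$

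Choose $U=(U_1,U_2)$ so that $\Gamma=\operatorname{diag}(\Gamma',\Gamma'')$, with $\Gamma'\succeq\xi^2I$ and $\Gamma''\prec\xi^2I$. Put $F=W^TU_1(\Gamma')^{-1}$. Since $WW^T=U\Gamma U^T$, we have $WF=U_1$ and $\|F\|\le1/\xi$. Thus $U_1'=W'F$ has columns in $V'$, and $\|U_1'-U_1\|\le\xi$.

For a unit vector $y$ in the second block, Definition 4.1 gives $|Dy|^2+(m^Ty)^2\le\xi^2$. Now pad the features $U_1'^Tx$ with independent standard normal coordinates in place of the second block. The class means and covariances of the padded features are within $CK\xi$ of those of $U^Tx$. Padding changes neither the error nor $H$. Lemma 2.1 and the data processing inequality finish the proof. ∎

## 5. Behavior of the Error Near a Saddle Point

The error is not a function of finitely many values of $H$. To approximate it by such a function, with a number of nodes independent of $d$ and $K$, we need estimates on the correct scale.

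### 5.1 Estimates Without Dimension or Condition Number

Fix $t\in(0,1)$, and define
$$h=\min(t,1-t),\qquad n_V=h\sqrt{\psi_V''(t)},$$
$$J_V=\psi_V(t+h/2)+\psi_V(t-h/2)-2\psi_V(t).$$
Let $G_z=\frac12z(1-z)\Gamma_z$, which by (2.1) is the derivative of $\psi(z)$ with respect to $A$. Let
$$\Omega=\{t+h(x+iv):\ |x|\le\tfrac12\max(1,|v|)\}.$$
Lemma 5.1 shows that the single number $n_V$ controls $\psi$ and $G_z$ on this region.

**Lemma 5.1.** *For $z=t+h(x+iv)\in\Omega$ and every real vector $y$:*

*(a)* $\ |\psi(z)-\psi(t)-(z-t)\psi'(t)|\le Cn_V^2(1+|v|)^2$, *and* $n_V^2/14\le J_V\le2n_V^2$.

*(b)* $\ |y^TG_zy|\le C(1+n_V)^2(1+|v|)^4\,y^TG_ty$.

*(c)* $\ |Z(t+ihv)|/Z(t)\le\min\big\{(1+2n_V^2v^2)^{-1/4},\ \exp\big(-\tfrac14n_V^2\min(v^2,1)\big)\big\}$.

*Proof.* Diagonalize $D$. Under $\nu_t$, we can write
$$\lambda=\psi'(t)+\sum_i\big(\beta_ig_i-\tfrac12\alpha_i(g_i^2-1)\big), \tag{5.1}$$
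where the $g_i$ are independent standard normals and
$$\alpha_i=\frac{D_i}{1+tD_i},\qquad\beta_i^2=u_{t,i}^2\,\frac{1+D_i}{1+tD_i}.$$
Consequently,
$$\psi''(z)=\sum_i\left(\frac{\beta_i^2}{(1+(z-t)\alpha_i)^3}+\frac{\alpha_i^2}{2(1+(z-t)\alpha_i)^2}\right). \tag{5.2}$$

Since $h|\alpha_i|\le1$, we have $|1+(z-t)\alpha_i|\ge1/2$ on $\Omega$. Thus $|\psi''(z)|\le8\psi''(t)$ there. For real $z\in\Omega$, we also have $\psi''(z)\ge\frac8{27}\psi''(t)$. Since $\Omega$ is star-shaped about $t$, this proves (a).

For (b), the diagonal entries of $S_z$ are those of $S_t$ divided by $1+(z-t)\alpha_i$. Hence
$$|y^TD^2S_zS_1y|\le2y^TD^2S_tS_1y,\qquad |y^T(u_z-u_t)|\le2|z-t|\sum_i|y_i\alpha_iu_{t,i}| .$$
By Cauchy–Schwarz, the last sum is at most
$$(y^TD^2S_tS_1y)^{1/2}\Big(\sum_i\beta_i^2\Big)^{1/2}\le(y^T\Gamma_ty)^{1/2}\,n_V/h .$$
Combine these bounds with $|z(1-z)|\le t(1-t)(1+|z-t|/h)^2$.

For (c), put $u=hv$. By (5.1), the ratio equals
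$$\prod_i(1+\alpha_i^2u^2)^{-1/4}\exp\Big(-\frac{\beta_i^2u^2}{2(1+\alpha_i^2u^2)}\Big).$$
With $a_1=u^2\sum\alpha_i^2$ and $a_2=u^2\sum\beta_i^2$, it is at most
$$(1+a_1)^{-1/4}e^{-a_2/(2+2a_1)}\le(1+a_1+2a_2)^{-1/4}=(1+2n_V^2v^2)^{-1/4}.$$
For $|v|\le1$, each $\alpha_i^2u^2\le1$, so the ratio is at most $\exp(-a_1/8-a_2/4)=\exp(-n_V^2v^2/4)$. Finally, the ratio decreases with $|v|$. ∎

Formula (5.2) also gives the crude bound $\psi''(t)\le N^C$, and hence $n_V\le N^C$.

### 5.2 Lower Bounds on the Error

Lemma 5.2 is a converse to the Chernoff bound $r\le Z(t)$.

**Lemma 5.2.** *Let $t$ minimize $Z_V$ on $[0,1]$, and set $n_V=0$ if $t$ is an endpoint. Then*
$$r(V)\ge c(1+n_V)^{-4}Z_V(t),\qquad Z_V(t)\ge\varepsilon\,e^{-\kappa^3n_V^2}.$$
*If $n_V\le1/3$, then $r(V)\ge c_1\varepsilon$ for an absolute constant $c_1>0$.*

*Proof.* A centered quadratic polynomial $X$ in standard normals satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ [11, Chapter 5]. Hölder's inequality gives $\mathbb EX_+=\mathbb EX_-\ge(\mathbb EX^2)^{1/2}/18$. So each of the events $X\ge0$ and $X\le0$ has probability at least $c_0=1/324$.

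We have
$$r/Z(t)=\mathbb E_{\nu_t}\min\big(e^{-t\lambda},e^{(1-t)\lambda}\big).$$
This expression is symmetric under $(\lambda,t)\mapsto(-\lambda,1-t)$, so for the first inequality we may assume $t\le1/2$. If $t=0$, then $\mathbb E_{\nu_0}\lambda=\psi'(0)\ge0$, and the ratio is at least $c_0$.

If $t>0$, then $X=t\lambda$ is centered under $\nu_t$ and has variance $n_V^2$. The ratio is at least $p_0/e$, where $p_0=\Pr(0\le X\le1)$. Suppose that $p_0<c_0/2$. The truncation of $X$ to $[0,1]$ then equals each endpoint with probability at least $c_0/2$, so its variance is at least $c$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ [4], applied in the variables of (5.1), gives
$$c\le\mathbb E\big[|\nabla X|^21_{0\le X\le1}\big]\le\big(\mathbb E|\nabla X|^4\big)^{1/2}p_0^{1/2}\le Cn_V^2\,p_0^{1/2}.$$
This proves the first inequality.

Both $Z(0)=1$ and $Z(1)=e^\theta$ are at least $\varepsilon$, which settles the remaining claims when $t$ is an endpoint. Otherwise $\psi'(t)=0$. Between $t$ and the nearer endpoint,
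$$1+(z-t)\alpha_i=\frac{1+zD_i}{1+tD_i}\ge\frac1\kappa .$$
By (5.2), $\psi$ rises by at most $\kappa^3n_V^2$ along this segment. If $n_V\le1/3$, then $h|\alpha_i|\le\sqrt2\,n_V<1/2$, and it rises by at most $4n_V^2$. The remaining claims follow. ∎

## 6. Finding a Criterion of Low Order

For a fixed $a>0$, we say that the *small error condition* holds if
$$E^*\le\exp(-\kappa^3\varepsilon^{-a}). \tag{6.1}$$
When we use it, we assume that $\varepsilon$ is small in terms of $a$.

### 6.1 An Anchor Subspace

Definition 4.1 requires a positive definite matrix $\Gamma$. We obtain it by adding a small multiple of $Z(t)$ to the error. Lemma 6.1 chooses this multiple consistently with the scale of its own minimizer.

**Lemma 6.1.** *There are $V^\circ\in\mathcal G$, $t\in(0,1)$ and $\eta\in(0,1]$ with the following properties, where $n=n_{V^\circ}$ is computed at $t$.*

*(a) $V^\circ$ minimizes $B(V)=r(V)+\eta Z_V(t)$ on $\mathcal G$, and $B(V^\circ)\le(1+4\varepsilon)r^*$.*

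*(b) $\eta\ge(\varepsilon/(1+n))^{10}$.*

*(c) Either $t=1/2$ or $n>1/3$.*

*(d) Under (6.1), $n\ge\varepsilon^{-a/3}$.*

*Proof.* Suppose first that $r^*\ge c_1\varepsilon/2$, which excludes (6.1). Take $t=1/2$, $\eta=\varepsilon^3$, and any minimizer $V^\circ$ of $B$. Since $Z_V(1/2)\le e^{\theta/2}\le\varepsilon^{-1/2}$, we have $B(V^\circ)\le r^*+\varepsilon^{5/2}$. All claims follow.

Suppose now that $r^*<c_1\varepsilon/2$. Put
$$Q(V)=\frac{r(V)}{\min_{[0,1]}Z_V}\in(0,1],$$
and let $V^\circ$ minimize $\log r-\varepsilon Q$. Let $t$ minimize $Z_{V^\circ}$, and write $r^\circ,Z^\circ,Q^\circ$ for the values of $r,Z(t),Q$ at $V^\circ$. Then $r^\circ\le e^\varepsilon r^*<c_1\varepsilon$. By Lemma 5.2, $n>1/3$, and in particular $t$ is interior.

For any $V$, put $x=\log(r(V)/r^\circ)$ and $y=\log(Z_V(t)/Z^\circ)$. We have $Q(V)\ge Q^\circ e^{x-y}$, so the choice of $V^\circ$ gives
$$x\ge\varepsilon\big(Q(V)-Q^\circ\big)\ge\varepsilon Q^\circ(x-y).$$
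Therefore $(1-\varepsilon Q^\circ)e^x+\varepsilon Q^\circ e^y\ge1$. This says that $V^\circ$ minimizes $B$ with
$$\eta=\frac{\varepsilon(Q^\circ)^2}{1-\varepsilon Q^\circ}.$$
Since $\eta Z^\circ\le2\varepsilon r^\circ$, part (a) follows. Lemma 5.2 gives $Q^\circ\ge c(1+n)^{-4}$, and hence (b). It also gives
$$c\,\varepsilon(1+n)^{-4}e^{-\kappa^3n^2}\le r^\circ\le2E^*/\varepsilon,$$
which implies (d). ∎

### 6.2 A Nearly Optimal Subspace of Low Order

Proposition 6.2 replaces the error, near the anchor, by a function of few values of $H$.

**Proposition 6.2.** *Some $V^\dagger\in\mathcal G$ of order $L=O(\log^2(1/\varepsilon))$ satisfies $E(V^\dagger)\le(1+5\varepsilon)E^*$. Under (6.1), $L$ can be bounded in terms of $a$ alone.*

*Proof.* Take $V^\circ,t,\eta,n$ from Lemma 6.1. Put $Z^\circ=Z_{V^\circ}(t)$ and
$$\delta=\big(\varepsilon/(1+n)\big)^{50}.$$
Then $\eta\ge\delta^{1/5}$, $1+n\le\delta^{-1/50}$ and $\delta^{-1}\le N^C$. We work on the compact set
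$$\mathcal U=\{V\in\mathcal G:\ |J_V-J_{V^\circ}|\le1/300\}.$$
By Lemma 5.1(a), $1+n_V$ is within an absolute factor of $1+n$ on $\mathcal U$. If $n>1/3$, then also $n_V\ge c$ on $\mathcal U$.

**Step 1: inversion and smoothing.** Write $z=t+ihv$ and $\Pi(v)=h/(2\pi z(1-z))$. Since $\int\min(1,e^x)e^{-zx}dx=1/(z(1-z))$, Fourier inversion gives
$$r(V)=\int_{\mathbb R}Z(z)\Pi(v)\,dv . \tag{6.2}$$
We have $|\Pi(v)|\le C(1+|v|)^{-1}(1+h|v|)^{-1}$. Either $h=1/2$, or $n_V\ge c$ and Lemma 5.1(c) applies. In both cases,
$$|Z(z)\Pi(v)|\le CZ(t)(1+|v|)^{-3/2}\qquad(V\in\mathcal U). \tag{6.3}$$
Inserting the factor $\Phi(v)=\exp(-\delta^4v^2/2)$ into (6.2) therefore changes it by at most $C\delta Z(t)$. By (2.2),
$$\int Z(z)G_z\,\Pi\,\Phi\,dv=\frac h{4\pi}\,\mathbb E_q\Big[e^{t\lambda}\nabla\lambda\nabla\lambda^T\int e^{ihv\lambda}\Phi(v)\,dv\Big]\succeq0, \tag{6.4}$$
because the Fourier transform of $\Phi$ is positive.

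**Step 2: truncation.** If (6.1) is not assumed, set $a=3$. Call $n$ *large* if $n\ge\varepsilon^{-a/3}$, and *moderate* otherwise. Under (6.1), $n$ is always large. Put
$$T=\delta^{-4}\ \text{ for moderate }n,\qquad T=n^{-1/2}\ \text{ for large }n .$$
In both cases,
$$\int_{|v|>T}|Z(z)|\,(1+n)^2(1+|v|)^4\,\Phi(v)\,dv\le\delta Z(t)\qquad(V\in\mathcal U). \tag{6.5}$$
For moderate $n$, this follows from the decay of $\Phi$. For large $n$, Lemma 5.1(c) gives $|Z(z)|\le e^{-cn}Z(t)$ when $|v|>T$, whereas $\delta^{-1}\le n^{C(a)}$.

**Step 3: interpolation.** We use the following consequence of Hermite's integral formula [17, Chapter 11]. Let $F$ be analytic on a closed disk of radius $R$. Interpolate $F$ at $j$ points of a concentric segment of half-length $\ell\le R/10$. Then the error on the segment is at most $2(3\ell/R)^j\max|F|$.

Partition $[-T,T]$ symmetrically into intervals. Require an interval with midpoint $v_0$ to have half-length at most $R/10$, where $R=\max(1,|v_0|)/4$. The disk of radius $hR$ about $t+ihv_0$ lies in $\Omega$. For moderate $n$, we need $O(\log T)=O(\log(1/\varepsilon))$ intervals. For large $n$, one interval suffices.

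Place $j\ge2$ distinct interior nodes in each interval, symmetrically under $v\mapsto-v$, and let $\mathcal I$ be piecewise polynomial interpolation at these nodes. Choose $j$ so that $2(3\ell/R)^j\le\delta^{37}$ on each interval. For moderate $n$, $j=O(\log(1/\varepsilon))$ suffices. For large $n$, we have $3\ell/R=12n^{-1/2}$, so a bound on $j$ depending only on $a$ suffices. After adding the nodes $t$ and $t\pm h/2$, the number $L$ of distinct nodes is as claimed.

The operator $\mathcal I$ is linear and reproduces affine functions. On the disks, $(1+|v|)^4\le C\delta^{-16}$. By Lemma 5.1(a) and (b), for $|v|\le T$ and $V\in\mathcal U$,
$$|\mathcal I\psi-\psi|\le\delta^{19},\qquad|y^T(\mathcal IG_z-G_z)y|\le\delta^{19}y^TG_ty,\qquad|y^TG_zy|\le\delta^{-17}y^TG_ty. \tag{6.6}$$

Define
$$\hat r(V)=\int_{-T}^Te^{\mathcal I\psi_V(z)}\,\Pi\,\Phi\,dv .$$
This is a real, smooth function of the values of $H_V$ at the nodes. Its derivative with respect to $A$ is
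$$\hat\Gamma=\int_{-T}^Te^{\mathcal I\psi_V(z)}\,(\mathcal IG_z)\,\Pi\,\Phi\,dv .$$
Compare these integrals with (6.2) and (6.4), using (6.3), (6.5), (6.6) and Lemma 5.1(b). On $\mathcal U$ we obtain
$$|\hat r-r|\le C\delta Z(t),\qquad-C\delta Z(t)G_t\preceq\hat\Gamma\preceq\delta^{-18}Z(t)G_t . \tag{6.7}$$

**Step 4: minimization.** Set
$$\Xi(V)=\hat r(V)+\eta Z_V(t)+\sqrt\delta\,Z^\circ(J_V-J_{V^\circ})^2 .$$
Among the minimizers of $\Xi$ on $\mathcal U$, let $V^\dagger$ have least dimension. By (6.7) and $\eta Z_V(t)\le B(V)$,
$$\Xi(V^\circ)\le B(V^\circ)+C\delta Z^\circ,$$
$$\Xi(V)\ge(1-C\delta/\eta)B(V)+\sqrt\delta\,Z^\circ(J_V-J_{V^\circ})^2\qquad(V\in\mathcal U).$$
We also have $B(V)\ge B(V^\circ)$ and $B(V^\circ)\le2Z^\circ$. It follows that
$$(J_{V^\dagger}-J_{V^\circ})^2\le C\sqrt\delta/\eta<300^{-2}.$$
So $V^\dagger$ is an unconstrained local minimizer. The same inequalities give
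$$r(V^\dagger)\le B(V^\dagger)\le(1+C\delta/\eta)B(V^\circ)\le(1+5\varepsilon)r^* .$$

**Step 5: the order.** Assume $V^\dagger\ne\{0\}$. The first condition of Definition 4.1 holds by construction.

If $Dy=0$ and $m^Ty=0$ for some unit vector $y$, then the feature along $y$ is standard normal and independent of the orthogonal features in both classes. Deleting it leaves $\psi$ unchanged, contrary to least dimension. Hence $mm^T+D^2\succ0$.

At $V^\dagger$, we have $2Z(t)\ge B(V^\dagger)\ge B(V^\circ)\ge\eta Z^\circ$. By Lemma 5.1(b), the derivative of the last term of $\Xi$ with respect to $A$ therefore lies between
$$\pm\,C\sqrt\delta\,(1+n)^2\eta^{-1}Z(t)G_t .$$
The factor $C\sqrt\delta\,(1+n)^2\eta^{-1}$ is at most $C\delta^{13/50}\le\eta/4$. With (6.7), the derivative $\Gamma$ of $\Xi$ with respect to $A$ satisfies
$$\tfrac12\eta\,Z(t)G_t\preceq\Gamma\preceq\delta^{-19}Z(t)G_t .$$
The matrix $Z(t)G_t$ is a positive multiple of $\Gamma_t$. By (2.3) and $\delta^{-1}\le N^C$, multiplying $\Xi$ by a positive constant gives $mm^T+D^2\preceq\Gamma\preceq N^{C_0}I$. ∎

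## 7. The Computational Problem

Theorem 7.1 combines the existence result of Section 6 with the list of Section 4.

**Theorem 7.1.** *Take two nondegenerate Gaussian classes on $\mathbb R^d$, any $1\le k<d$, and $0<\varepsilon\le\min(\pi_1,\pi_2)$. A deterministic algorithm finds a subspace $V$ of dimension at most $k$ with*
$$E(V)\le(1+\varepsilon)\,E^*$$
*in $(dK/\varepsilon)^{O(\log^2(1/\varepsilon))}$ operations.*

*For every fixed $a>0$, on instances with $E^*\le\exp(-\kappa^3\varepsilon^{-a})$, the same guarantee is reached in $(dK/\varepsilon)^{C(a)}$ operations.*

*Proof.* Make the instance generic by Lemma 2.1. Compute the list of Proposition 4.3, with the bound $L$ from Proposition 6.2. The list does not depend on $V^\circ$, $t$ or the nodes, so the algorithm never needs them. It contains a subspace of error at most $(1+C\varepsilon)E^*$.

It remains to evaluate each candidate within a factor $1\pm\varepsilon$. On $[0,1]$, the derivative $\psi'$ increases from $\theta-H(0)/2$ to $\theta+H(1)/2$, so it is bounded by $N^C$. A grid search and Lemma 5.2 therefore give $t\in[N^{-C},1-N^{-C}]$ with
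$$Z(t)\le2\min_{[0,1]}Z\le N^Cr .$$
Use (6.2) at this $t$, in the variable $u=\operatorname{Im}z$. The integrand is bounded by $Z(t)/u^2$. Its derivative is bounded by $N^CZ(t)$, since $|Z'(z)|\le Z(t)\,\mathbb E_{\nu_t}|\lambda|$. A truncated Riemann sum with $N^{O(1)}$ terms thus gives the required accuracy.

Return the candidate with the least computed error, and replace $\varepsilon$ throughout by a small constant multiple of itself.

For the second assertion, the perturbation and this replacement preserve (6.1), with $a/2$ in place of $a$, once $\varepsilon$ is small in terms of $a$. For larger $\varepsilon$, the first bound already has an exponent depending only on $a$. ∎

### 7.1 Arbitrarily Conditioned Classes

Corollary 7.2 removes all dependence on $K$ and the priors when an additive guarantee suffices.

**Corollary 7.2.** *For arbitrary nondegenerate Gaussian classes, arbitrary priors and $0<\varepsilon\le1/2$, a subspace with $E(V)\le E^*+\varepsilon$ can be found in $(d/\varepsilon)^{O(\log^2(1/\varepsilon))}$ operations.*

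*Proof.* If a prior is below $\varepsilon$, take $V=\{0\}$. Otherwise use the bound $E\le\frac12\int\sqrt{pq}$. If $\kappa>\varepsilon^{-4}$, an extreme eigenvector of $\Delta$ has error at most $\varepsilon$. If $\kappa\le\varepsilon^{-4}<|\mu|$, the feature $\mu$ has error at most $\frac12\exp(-|\mu|^2/(8\kappa))\le\varepsilon$. In the remaining case, $K\le3\varepsilon^{-4}$, and Theorem 7.1 applies. ∎

### 7.2 Classical Separability Criteria

Corollary 7.3 covers the Bhattacharyya distance, both Kullback–Leibler divergences, and their sum, the Jeffreys divergence.

**Corollary 7.3.** *For $t_1,\dots,t_L\in[0,1]$ and positive weights $\rho_l$ with sum one, $\sum_l\rho_lH_V(t_l)$ can be maximized over $\mathcal G$ within $\varepsilon$ in $(dK/\varepsilon)^{O(L)}$ operations.*

*Proof.* The criterion does not involve the priors, so take them equal. Make the instance generic. A maximizer of least dimension has $mm^T+D^2\succ0$, as in Step 5 above. By (2.3), it has order $L$ after the criterion is rescaled. Evaluate the criterion on the list of Proposition 4.3, and rescale $\varepsilon$. ∎

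## 8. Major Findings

We have shown that optimal linear features for two Gaussian classes can always be chosen among the Anderson–Bahadur directions.

We have approximated the minimum Bayes error within a factor $1+\varepsilon$, for any number of features, with unequal means and unequal covariances. For fixed $\varepsilon$, the cost is polynomial in $d$ and $K$. It is quasi-polynomial in $d$, $K$ and $1/\varepsilon$ together.

We have also obtained a polynomial bound when the error is small. Suppose that the priors are fixed, $\kappa$ is bounded, $|\mu|$ is polynomial in $d$, and $E^*\le e^{-d^c}$ for a fixed $c>0$. Then for each fixed $b>0$, features with error at most $(1+d^{-b})E^*$ are found in a number of operations polynomial in $d$.

## 9. New Insights

The cost of the search is governed by the number of values of the cumulant function that a criterion uses, and not by the number of features. First order optimality turns $L$ such values into one equation with $O(L)$ coefficients. Second order optimality then makes the selected roots consecutive, up to $O(L)$ exceptions.

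Small errors make the problem easier in this sense. The inversion integral concentrates near its saddle point, and a bounded number of values determines it.

Two questions remain open. We have not shown that the exponent in Theorem 7.1 can be made constant without the small error condition. Our relative guarantee also has a cost polynomial in $K$, and we do not know whether this can be reduced to a polynomial in $\log K$.
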